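\documentclass[11pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{tikz}

\def\outcome{{\mathcal{C}}}
\def\SW{{\sf SW}}
\def\OPT{{\sf OPT}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Approximately Core Stable Outcomes in Asymmetric Fractional Hedonic Games with Non-negative Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In \emph{fractional} and \emph{modified fractional hedonic games}, agent $i$ assigns a weight $w_{i,j}$ to each other agent $j$ and evaluates a coalition by the average weight of its members. An outcome is $\alpha$-core stable if no group can form a coalition that multiplies the utility of each of its members by more than $\alpha$. For symmetric weights, a greedy matching is known to achieve $\alpha=1$ in the modified model and $\alpha=2$ in the standard one.

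We drop symmetry and determine the best possible factor for non-negative weights, up to the constant in the exponent. With $n$ agents, and the positive weights of each agent within a ratio $\Delta$ of one another, it is
$$\min\{n,\ \log(n\Delta)\}^{\Theta(1)}$$
in both models. In particular, we compute in polynomial time an $O(\log n)$-core stable outcome for $0$-$1$ weights, and an $O(\log^2(2\Delta)\log^2 n\log\log n)$-core stable outcome for non-negative weights. The coalition sizes obey the same bounds, and the optimal social welfare can simultaneously be approximated within their squares. Conversely, a factor $\Omega((\log n/\log\log n)^{1/6})$ can be necessary for $0$-$1$ weights, and a factor $\Omega(n^{1/9})$ when $\Delta$ is unrestricted.
\end{abstract}

\section{Introduction}

When people split into teams, clubs or parties, appreciation is often one-sided. A student may wish to work with an expert who has never heard of her, and the links of many social networks have a direction. It is natural to ask whether such a population can still be divided into groups that nobody has much reason to leave.

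Hedonic games \cite{DG80} are the standard model for such questions: the agents are partitioned into coalitions, and each cares only about who is in hers. In a \emph{fractional hedonic game} (FHG) \cite{ABBHOP19}, an agent adds up the weights that she assigns to the members of her coalition and divides by its size. In a \emph{modified fractional hedonic game} (MFHG) \cite{O12}, she divides by the number of members other than herself. An outcome is \emph{core stable} if no set of agents can all gain by forming a coalition of their own. It is \emph{$\alpha$-core stable} if no set of agents can all gain by a factor greater than $\alpha$.

Monaco, Moscardelli and Velaj \cite{MMV18} proved that every MFHG with symmetric weights has a core stable outcome. Their outcome is computable in polynomial time, uses coalitions of at most two agents, and attains half of the optimal social welfare. The proof rests on the fact that the endpoints of a heaviest edge are each other's favorite partners. In a directed graph there may be no two agents who value each other at all.

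In this paper we ask how much of that theorem survives without symmetry. For non-negative weights of polynomially bounded range, we show that its guarantees on stability, coalition size and welfare all survive up to polylogarithmic factors, still in polynomial time. We also show that a polylogarithmic loss in stability is unavoidable.

\subsection{Related Work}

Aziz et al.\ \cite{ABBHOP19} define FHGs on arbitrary weighted directed graphs. They show that the core can be empty, and that deciding its non-emptiness is $\Sigma_2^p$-complete, already for unweighted undirected graphs. Their existence results concern special classes of undirected graphs. Peters and Elkind \cite{PE15} give general conditions under which stability problems in hedonic games are hard. MFHGs originate in the work of Olsen \cite{O12} on communities, and their core, Nash and strong Nash stable outcomes on undirected graphs are studied in \cite{MMV18}.

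The relaxation that we use is due to Fanelli, Monaco and Moscardelli \cite{FMM21}, who call it the improvement core. They prove that symmetric FHGs always have a $2$-core stable outcome. Demeulemeester and Peters \cite{DP24} treat this result and the existence theorem of \cite{MMV18} in a common framework, by bounding what a large coalition can gain when no small coalition blocks. They restrict themselves to symmetric games, and show by an example that without symmetry stability against pairs gives no bound on the gain of a triple. Fioravanti et al.\ \cite{FFKV23} study another relaxation, in which a small fraction of all coalitions may block. For asymmetric games with non-negative weights, we know of no earlier general guarantee better than the linear factor achieved by the grand coalition, and of no earlier result excluding a constant factor.

If only the best member of a coalition matters, Gale's top trading cycles procedure \cite{SS74} is the natural tool; see Cechl\'arov\'a and Romero-Medina \cite{CR01}. Its cycles may contain all the agents, however, and averaging over such a cycle loses a linear factor.

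We borrow three tools from graph theory. The first is region growing in directed graphs without short cycles, as developed by Seymour \cite{S95} and Even et al.\ \cite{ENSS98}; see also \cite{KLMR13}. The second is the confluent flow theorem of Chen et al.\ \cite{CKLRSV07}. The third is the random construction of Erd\H{o}s \cite{E59}, whose directed version appears in Bokal et al.\ \cite{BFJKM04}. We include proofs of the forms of the first and third that we need.

\subsection{Our Results}

The following results hold for both MFHGs and FHGs with $n$ agents and non-negative, possibly asymmetric, weights. The \emph{spread} $\Delta$ is the largest ratio between two positive weights assigned by the same agent.

We first prove existence. For unweighted directed graphs, we compute in polynomial time an $O(\log n)$-core stable outcome with coalitions of size $O(\log n)$ (Theorem~\ref{thm:unweighted}). For weighted graphs we obtain the same statement with the bound $O(\log^2(2\Delta)\log^2 n\log\log n)$ (Theorem~\ref{thm:weighted}). In both cases, the outcome can also be made to approximate the optimal social welfare within the square of the bound (Theorem~\ref{thm:welfare}).

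We then show that both parameters are needed. If the spread is unrestricted, a factor $\Omega(n^{1/9})$ can be necessary (Theorem~\ref{thm:lbweighted}). For unweighted graphs, a factor $\Omega((\log n/\log\log n)^{1/6})$ can be necessary (Theorem~\ref{thm:lbunweighted}). In particular, the core of an unweighted directed MFHG can be empty, and no constant relaxation restores existence. Moreover, coalitions of size $\Omega(\log n/\log\log n)$ can be necessary for any finite factor (Proposition~\ref{prop:size}), so the size bound of Theorem~\ref{thm:unweighted} is optimal up to a factor $O(\log\log n)$.

Together, these bounds place the best possible factor between $\Omega(\mu^{1/9})$ and $O(\mu^4\log\mu)$, where $\mu=\min\{n,\log(n\Delta)\}$ (Corollary~\ref{cor:main}). We do not determine the exact exponent.

\subsection{Main Differences between Symmetric and Asymmetric Games}

In a symmetric MFHG, an edge satisfies both of its endpoints. Without symmetry, a coalition in which everybody has positive utility must contain a directed cycle, and all cycles may be long. A long cycle dilutes the utilities of its members. If it is cut into short pieces, the last agent of each piece gets nothing, and these agents may block together.

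Our algorithm therefore does not fix coalitions one at a time. It maintains an aspiration level for each agent, such that the arcs exceeding the aspirations form an acyclic graph. It then tries to route all agents, along arcs that nearly meet their aspirations, to short cycles and to agents who aspire to nothing. If this is possible with low congestion, the routing yields small coalitions. If not, there is a large set of agents with a small boundary. Raising the aspirations of a few agents then allows us to lower those of many, and a potential increases.

The lower bounds exploit the same conflict between length and dilution. We use three overlapping coalitions of very different sizes, among which the agents' preferences are cyclic, and we attach gadgets that prevent these coalitions from being cut into pieces.

\section{Preliminaries}

We write $[k]=\{1,\dots,k\}$, and $\log$ is the logarithm in base $2$. A game is given by a directed graph $G=(N,E,w)$ without loops, whose $n$ nodes are the agents. Except in Proposition~\ref{prop:negative}, we have $w_{i,j}>0$ if $(i,j)\in E$ and $w_{i,j}=0$ otherwise. We call $j$ a \emph{friend} of $i$ if $(i,j)\in E$. The graph is \emph{unweighted} if all arcs have weight $1$. In algorithmic statements, weights are rational numbers written in binary.

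Let $\delta^i_{max}=\max_j w_{i,j}$. The \emph{spread} $\Delta$ is the maximum of $\delta^i_{max}/w_{i,j}$ over all $(i,j)\in E$, and is $1$ if $E=\emptyset$. Two opposite arcs form a cycle of length $2$. A set of nodes is \emph{acyclic} if it induces no directed cycle. Every non-empty acyclic set contains a node with no out-neighbor in the set.

The utilities of agent $i$ for a coalition $C\ni i$ in the MFHG and in the FHG induced by $G$ are, respectively,
$$u_i(C)=\frac{\sum_{j\in C}w_{i,j}}{|C|-1}\qquad\text{and}\qquad f_i(C)=\frac{\sum_{j\in C}w_{i,j}}{|C|},$$
with $u_i(\{i\})=0$. They satisfy
\begin{equation}\label{eq:sandwich}
\frac{1}{|C|}\max_{j\in C}w_{i,j}\ \le\ f_i(C)\ \le\ u_i(C)\ \le\ \max_{j\in C}w_{i,j}.
\end{equation}

An \emph{outcome} $\outcome$ is a partition of $N$. We denote by $\outcome(i)$ the coalition containing $i$, and write $u_i(\outcome)=u_i(\outcome(i))$. The \emph{social welfare} is $\SW(\outcome)=\sum_i u_i(\outcome)$. For $\alpha\ge1$, a non-empty set $T\subseteq N$ \emph{$\alpha$-blocks} $\outcome$ if $u_i(T)>\alpha\,u_i(\outcome)$ for every $i\in T$. An outcome is \emph{$\alpha$-core stable} if no set $\alpha$-blocks it. For FHGs, these definitions are made with $f$ in place of $u$.

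Unless a model is specified, our statements apply to both. Since $f_i\le u_i\le 2f_i$, an outcome that is $\alpha$-core stable in one model is $2\alpha$-core stable in the other. By \eqref{eq:sandwich}, the grand coalition is always $n$-core stable.

Finally, fixing either model, let $\alpha^*(n,\Delta)$ be the infimum of all $\alpha\ge1$ such that every game with at most $n$ agents and spread at most $\Delta$ has an $\alpha$-core stable outcome.

\section{Approximately core stable outcomes}\label{sec:upper}

We begin with a version of the familiar odd-cycle example for roommates, which explains why negative weights are excluded.

\begin{proposition}\label{prop:negative}
If negative weights are allowed, then for every $\alpha\ge1$ there is a game with five agents and no $\alpha$-core stable outcome.
\end{proposition}
\begin{proof}
Number the agents modulo $5$ and fix $t>\alpha$. Let $w_{i,i+1}=t$ and $w_{i+1,i}=1$, and let all other weights between distinct agents be $-2t$. A coalition containing two non-consecutive agents gives them negative utility, and either of them blocks alone. Hence a stable outcome consists of consecutive pairs and singletons, and some agent $i$ is alone. Agent $i-1$ is alone or paired with $i-2$, so $\{i-1,i\}$ is $\alpha$-blocking.
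\end{proof}

From now on weights are non-negative. In this section we assume $n\ge16$, since for smaller $n$ the grand coalition satisfies our asymptotic claims. For an integer $p\ge2$, let
$$g(p)=2p\,\lceil 1+\ln\ln n\rceil .$$
The next lemma is the form of region growing \cite{S95,ENSS98} used by both of our algorithms.

\begin{lemma}\label{lem:acyclic}
In a directed graph with $m\le n$ nodes and no directed cycle of length at most $g(p)$, an acyclic set of at least $m^{1-1/p}$ nodes can be found in time polynomial in $n$ and $p$.
\end{lemma}
\begin{proof}
We use induction on $m$. If $m\le2$, the whole node set $V$ is acyclic. Otherwise, fix a node $v$ and let $\rho=g(p)/2$. The set of nodes reachable from $v$ in at most $\rho$ steps and the set of nodes that reach $v$ in at most $\rho$ steps have only $v$ in common. One of them therefore has at most $(m+1)/2\le 2m/3$ nodes. By reversing all arcs if necessary, we may assume that it is the first.

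Let $V_r$ be the set of nodes reachable from $v$ in at most $r$ steps, and let $y_r=\ln(m/|V_r|)$. Then $y_0\le\ln n$ and $y_\rho\ge\ln(3/2)>1/e$. If $y_{r+1}<(1-1/p)y_r$ held for all $r<\rho$, we would get $y_\rho<e^{-\rho/p}\ln n\le 1/e$. So some $r<\rho$ satisfies $y_{r+1}\ge(1-1/p)y_r$, that is,
$$|V_r|^{1-1/p}\ \ge\ |V_{r+1}|\,m^{-1/p}.$$
Apply the induction hypothesis to the disjoint proper subsets $V_r$ and $V\setminus V_{r+1}$. No arc goes from the former to the latter, so the union of the two acyclic sets is acyclic. Its size is at least
$$|V_r|^{1-1/p}+(m-|V_{r+1}|)^{1-1/p}\ \ge\ |V_{r+1}|\,m^{-1/p}+(m-|V_{r+1}|)\,m^{-1/p}=m^{1-1/p}.$$
The recursion makes $O(m)$ calls. Each needs two breadth-first searches and tests of the integer inequality $m|V_r|^{p-1}\ge|V_{r+1}|^p$.
\end{proof}

A maximal family of node-disjoint directed cycles of length at most $g(p)$ can be found in polynomial time, by repeatedly removing a shortest cycle. The lemma then applies to every set of remaining nodes.

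\subsection{Unweighted Graphs}

For unweighted graphs, short cycles and small stars suffice.

\begin{theorem}\label{thm:unweighted}
Given an unweighted directed graph, one can compute in polynomial time an $O(\log n)$-core stable outcome whose coalitions have size $O(\log n)$.
\end{theorem}
\begin{proof}
Let $p=\lceil\ln n/\ln\ln n\rceil$ and $k=\lceil\ln n\rceil$, so that $g(p)=O(\log n)$ and $n^{1/p}\le k$. Take a maximal family of disjoint directed cycles of length at most $g(p)$, and make each of them a coalition. Let $N'$ be the set of remaining agents.

We maintain an acyclic set $R\subseteq N'$, initially empty. We try to assign every agent of $N'\setminus R$ to one of her friends in $R$, with at most $k$ agents assigned to each member of $R$. By Hall's theorem, a bipartite matching computation finds either such an assignment, or a set $U\subseteq N'\setminus R$ whose set $X$ of friends in $R$ satisfies $|U|>k|X|$.

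In the second case, Lemma~\ref{lem:acyclic} gives an acyclic set $U'\subseteq U$ with $|U'|\ge|U|/k>|X|$. No arc goes from $U'$ to $R\setminus X$. Hence $(R\setminus X)\cup U'$ is acyclic and larger than $R$, and we continue with it in place of $R$.

After at most $n$ replacements, the assignment exists. Each member of $R$ then forms a coalition with the agents assigned to her. All coalitions have size at most $K=\max\{g(p),k+1\}=O(\log n)$.

Consider any non-empty $T\subseteq N$. If $T$ contains an agent outside $R$, she has a friend in her coalition, so her utility is at least $1/K$, while in $T$ it is at most $1$. If $T\subseteq R$, then $T$ is acyclic and gives utility $0$ to one of its members. In neither case is $T$ a $K$-blocking set.
\end{proof}

\subsection{Weighted Graphs}

With weights, an agent is no longer satisfied by an arbitrary friend, and we replace stars by trees. We use the confluent flow theorem of Chen et al., stated here for unit demands.

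\begin{theorem}[\cite{CKLRSV07}]\label{thm:confluent}
Let $D$ be a directed graph and let $Z$ be a non-empty set of nodes without outgoing arcs. Suppose that there is a flow sending one unit from every node to $Z$, such that at each node the incoming flow plus the node's own unit is at most $\kappa$. Then one can compute in polynomial time a spanning forest of $D$, consisting of one tree directed towards each node of $Z$, in which every tree has at most $\kappa(1+\ln|Z|)$ nodes.
\end{theorem}

Let $L=\lfloor\log\Delta\rfloor+1$. The \emph{class} of an arc $(i,j)$ is the integer $r\in[L]$ such that
$$2^{-r}\delta^i_{max}<w_{i,j}\le 2^{-r+1}\delta^i_{max}.$$
A \emph{level vector} is a vector $\lambda\in\{0,\dots,L\}^N$. It defines two directed graphs on $N$:
\begin{itemize}
\item $D_\lambda$ contains the arcs $(i,j)$ of class at most $\lambda_i$;
\item $D^+_\lambda$ contains the arcs $(i,j)$ of class at most $\lambda_i+1$.
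\end{itemize}
A higher level stands for a lower aspiration. We say that $\lambda$ is \emph{admissible} if $D_\lambda$ is acyclic. An agent of level $0$ has no outgoing arc in $D_\lambda$, so the zero vector is admissible.

\begin{lemma}\label{lem:certificate}
Let $\lambda$ be admissible, and let $\outcome$ be an outcome with coalitions of size at most $K$. If every agent $i$ with $\lambda_i<L$ has an out-neighbor in $D^+_\lambda$ that belongs to $\outcome(i)$, then $\outcome$ is $2K$-core stable.
\end{lemma}
\begin{proof}
Given a non-empty set $T$, choose $i\in T$ with no arc of $D_\lambda$ to another member of $T$. If $\lambda_i=L$, then $i$ has no friend in $T$, and her utility in $T$ is $0$. Otherwise $w_{i,j}\le2^{-\lambda_i}\delta^i_{max}$ for all $j\in T$, while $\outcome(i)$ contains a friend of weight greater than $2^{-\lambda_i-1}\delta^i_{max}$. By \eqref{eq:sandwich}, her utility in $T$ is at most $2K$ times her utility in $\outcome$.
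\end{proof}

The following lemma is the main step. It shows that either the levels can be realized by small coalitions, or their sum can be increased.

\begin{lemma}\label{lem:step}
Let $p=\lceil4L\ln n\rceil$ and $K=g(p)(2L+1)(1+\ln n)$. Given an admissible $\lambda$, one can compute in polynomial time either
\begin{itemize}
\item[(i)] an outcome satisfying the hypotheses of Lemma~\ref{lem:certificate}, or
\item[(ii)] an admissible $\lambda'$ with $\sum_i\lambda'_i>\sum_i\lambda_i$.
\end{itemize}
\end{lemma}
\begin{proof}
Take a maximal family $\mathcal F$ of disjoint directed cycles of length at most $g(p)$ in $D^+_\lambda$. Let $Z$ consist of the agents on these cycles and the agents of level $L$.

We build a network with a source, a sink, and two nodes $i^{in},i^{out}$ for each agent $i$. It has the following arcs:
\begin{itemize}
\item from the source to each $i^{in}$, with capacity $1$;
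\item from each $i^{in}$ to $i^{out}$, with capacity $2L+1$;
\item from $i^{out}$ to $j^{in}$ for each arc $(i,j)$ of $D^+_\lambda$ with $i\notin Z$, with infinite capacity;
\item from $i^{out}$ to the sink for each $i\in Z$, with infinite capacity.
\end{itemize}
Compute a maximum flow and a minimum cut.

\medskip\noindent\emph{Case 1: the flow has value $n$.}
Theorem~\ref{thm:confluent} applies, with $\kappa=2L+1$, to the graph obtained from $D^+_\lambda$ by deleting the outgoing arcs of the agents in $Z$. For each cycle of $\mathcal F$, the trees rooted on that cycle together form one coalition. Each remaining tree forms a coalition by itself. All coalitions have size at most $K$. An agent outside $Z$ is together with her parent in the forest, and an agent on a cycle of $\mathcal F$ is together with her successor on the cycle. All other agents have level $L$. This gives (i).

\medskip\noindent\emph{Case 2: the flow has value less than $n$.}
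Let $Y$ be the set of agents $i$ with $i^{in}$ on the source side of the cut, and let $U$ be the set of those with $i^{out}$ on the source side. Let $X$ be the set of agents outside $U$ that are entered by an arc of $D^+_\lambda$ from $U$. Since the cut has finite capacity, $U\cap Z=\emptyset$ and $X\subseteq Y\setminus U$. The capacity is $n-|Y|+(2L+1)|Y\setminus U|<n$, and therefore
\begin{equation}\label{eq:boundary}
|U|\ \ge\ |Y|-|Y\setminus U|\ >\ 2L\,|Y\setminus U|\ \ge\ 2L\,|X|.
\end{equation}

By the maximality of $\mathcal F$, the subgraph of $D^+_\lambda$ induced by $U$ has no directed cycle of length at most $g(p)$. Lemma~\ref{lem:acyclic} gives a set $U'\subseteq U$, acyclic in $D^+_\lambda$, with
\begin{equation}\label{eq:most}
|U'|\ \ge\ |U|\,n^{-1/p}\ \ge\ \Bigl(1-\frac1{4L}\Bigr)|U|.
\end{equation}
Define
$$\lambda'_i=\begin{cases}\lambda_i+1&\text{if } i\in U',\\ 0&\text{if } i\in X\cup(U\setminus U'),\\ \lambda_i&\text{otherwise.}\end{cases}$$
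This is a level vector, because no agent of $U$ has level $L$.

Suppose that $D_{\lambda'}$ has a directed cycle. It avoids $X\cup(U\setminus U')$, whose agents have no outgoing arcs. It must meet $U'$, since otherwise it would be a cycle of $D_\lambda$. Every arc of $D_{\lambda'}$ that starts in $U'$ belongs to $D^+_\lambda$, and so ends in $U\cup X$. Hence the cycle lies entirely in $U'$, contradicting the choice of $U'$. Thus $\lambda'$ is admissible.

Finally, \eqref{eq:boundary} and \eqref{eq:most} give
$$\sum_i(\lambda'_i-\lambda_i)\ \ge\ |U'|-L\,|U\setminus U'|-L\,|X|\ >\ \frac34|U|-\frac14|U|-\frac12|U|=0,$$
which is (ii).
\end{proof}

\begin{theorem}\label{thm:weighted}
Given a directed graph with non-negative weights and spread $\Delta$, one can compute in polynomial time a $2K$-core stable outcome whose coalitions have size at most $K$, where
$$K=O\bigl(\log^2(2\Delta)\,\log^2n\,\log\log n\bigr).$$
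\end{theorem}
\begin{proof}
Start from the zero vector and apply Lemma~\ref{lem:step} repeatedly. The sum of the levels is an integer between $0$ and $nL$, so alternative (i) occurs within $nL+1$ steps. The number $L$ is polynomial in the length of the input. Stability follows from Lemma~\ref{lem:certificate}, and the bound on $K$ follows from $g(p)=O(L\log n\log\log n)$ and $L\le\log(2\Delta)$.
\end{proof}

\subsection{Price of Stability}

Since the coalitions are small, they can be merged in pairs to secure a high social welfare, at the cost of a factor $2$ in stability.

\begin{theorem}\label{thm:welfare}
Let $K$ be the size bound of Theorem~\ref{thm:unweighted} if the graph is unweighted, and that of Theorem~\ref{thm:weighted} for general non-negative weights. One can compute in polynomial time a $4K$-core stable outcome, with coalitions of size at most $2K$, whose social welfare is at least a fraction $1/(8K^2)$ of the optimum.
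\end{theorem}
\begin{proof}
Let $\outcome$ be the outcome of the relevant theorem. Let $\OPT$ be the optimal social welfare of the MFHG, which is at least that of the FHG. Put $s_{i,j}=w_{i,j}+w_{j,i}$. Replacing the weights by the symmetric weights $s_{i,j}/2$ does not change the welfare of any outcome. In a symmetric MFHG, the greedy matching attains at least half of the optimal welfare \cite{MMV18}. We can therefore compute disjoint pairs of agents of total $s$-weight at least $\OPT/2$.

Scan these pairs by non-increasing $s$-weight. Select a pair if no coalition of $\outcome$ meets both it and a previously selected pair. A selected pair meets at most two coalitions, and these meet at most $2K$ pairs in total. Charging every rejected pair to an earlier selected pair that excludes it shows that the selected pairs have total $s$-weight at least $\OPT/(4K)$.

For each selected pair, merge the coalitions that it meets. The resulting coalitions have size at most $2K$, so the social welfare is at least $\OPT/(8K^2)$ in both models. The stability arguments of Theorem~\ref{thm:unweighted} and Lemma~\ref{lem:certificate} use only the size bound and the fact that certain arcs lie within coalitions. They remain valid with $2K$ in place of $K$.
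\end{proof}

\section{Games without approximately core stable outcomes}\label{sec:lower}

We now turn to lower bounds. Fix an integer $q\ge13$, and let
$$M=q^5\qquad\text{and}\qquad h=q^6.$$
We will construct FHGs without $\alpha$-core stable outcomes for $\alpha<q/6$. The corresponding MFHGs then have none for $\alpha<q/12$.

Both constructions contain the unweighted graph $H$ of Figure~\ref{fig:H}. It has three \emph{terminals} $x,y,z$ and the following parts. All nodes introduced below are new.
\begin{itemize}
\item The arc $(z,x)$ and a path from $x$ to $z$ with $q-2$ internal nodes. They form a cycle $A$ with $q$ nodes.
\item The arc $(x,y)$ and a path from $y$ to $x$ with $q^2$ internal nodes. They form a cycle $B$ with $q^2+2$ nodes.
\item A set of $q^3$ \emph{twins} and a \emph{long path} with $q^3$ nodes. There are arcs from $z$ to each twin, from each twin to the first node of the long path, and from the last node of the long path to $y$.
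\item A path $y\to c_1\to\dots\to c_{q^2}$ and, for each $r\in[q^2]$, a path from $c_r$ to $z$ with $q^2$ internal nodes. These internal nodes form the $r$-th \emph{lane}.
\end{itemize}

\begin{figure}[h]
\centering
\begin{tikzpicture}[font=\footnotesize,>=stealth,thick]
\node[circle,draw] (z) at (0,0) {$z$};
\node[circle,draw] (x) at (4,0) {$x$};
\node[circle,draw] (y) at (8,0) {$y$};
\node[rectangle,draw] (t) at (1.6,1.7) {$q^3$ twins};
\node[rectangle,draw] (c) at (6.4,-1.9) {$c_1\to\dots\to c_{q^2}$};
\draw[->] (z) to[bend left=20] (x);
\draw[->,dashed] (x) to[bend left=20] node[below] {$q-2$} (z);
\draw[->] (x) to[bend left=20] (y);
\draw[->,dashed] (y) to[bend left=20] node[below] {$q^2$} (x);
\node at (2,0) {$A$};
\node at (6,0) {$B$};
\draw[->] (z) to (t);
\draw[->,dashed] (t) to[out=0,in=120] node[above] {$q^3$} (y);
\draw[->] (y) to (c);
\draw[->,dashed] (c) to[out=180,in=-70] node[below=3pt] {$q^2$ lanes of $q^2$ nodes} (z);
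\end{tikzpicture}
\caption{The graph $H$. Dashed arrows are paths, labeled by their numbers of internal nodes.}\label{fig:H}
\end{figure}

The graph $H$ has $\sigma=q^4+2q^3+2q^2+q+1\le2q^4$ nodes. Node $z$ has out-degree $q^3+1$, and all other nodes have out-degree at most $2$. Every directed cycle of $H$ contains at least two terminals, so any two directed cycles intersect.

\begin{lemma}\label{lem:H}
Let $G$ contain $H$, with unit weights, as an induced subgraph. Let $\outcome$ be an outcome such that every agent $i\in V(H)$ satisfies:
\begin{itemize}
\item[(P1)] if $|\outcome(i)|<M$, then $\outcome(i)$ contains a friend of $i$ belonging to $H$;
\item[(P2)] $\sum_{j\in\outcome(i)\setminus V(H)}w_{i,j}\le|\outcome(i)|/M$.
\end{itemize}
Then $\outcome$ is not $\alpha$-core stable in the FHG for any $\alpha<q/6$.
\end{lemma}
\begin{proof}
It suffices to find a set $T$ such that $f_i(T)>0$ and $f_i(T)\ge\frac q6f_i(\outcome)$ for all $i\in T$.

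Consider a coalition of size less than $M$ that meets $H$. By (P1), from any of its agents in $H$ we can follow arcs of $H$ forever without leaving the coalition. It therefore contains a directed cycle of $H$. Consequently there is at most one such coalition; call it $S$, and put $S=\emptyset$ if there is none. By (P2), agents outside $H$ contribute at most $1/M$ to the utility of an agent of $H$. Thus, for $i\in V(H)\setminus S$,
\begin{equation}\label{eq:outside}
f_i(\outcome)\le\frac3M\quad\text{if } i\ne z,\qquad\qquad f_i(\outcome)\le\frac{q^3+2}{M}\le\frac2{q^2}\quad\text{if } i=z.
\end{equation}

\medskip\noindent\emph{Case 1: $0<|S|\le q^2$.}
An infinite walk in $H$ that starts at $y$ or at some $c_r$ traverses a whole lane or the whole path from $y$ to $x$. It thus visits more than $q^2$ nodes. Hence $S$ contains neither $y$ nor any $c_r$. It contains no twin and no node of the long path either, since these lead to $y$. The only directed cycle of $H$ avoiding $y$ is $A$, so $A\subseteq S$ and $f_z(\outcome)\le1/q+1/M\le2/q$.

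As $z\in S$ and $|S|\le q^2$, some lane, say the $r$-th, is disjoint from $S$. Let $T$ consist of $z$, the twins, the long path, the agents $y,c_1,\dots,c_r$, and that lane. Then $T\cap S=\{z\}$ and $|T|\le2q^3+2q^2+2\le3q^3$. We have $f_z(T)\ge1/3\ge\frac q6f_z(\outcome)$. Every other $i\in T$ has a friend in $T$, so \eqref{eq:outside} gives $f_i(T)\ge1/(3q^3)\ge\frac{q^2}{9}f_i(\outcome)$.

\medskip\noindent\emph{Case 2: $S=\emptyset$ or $q^2<|S|\le q^3$.}
No twin belongs to $S$, since otherwise the long path would as well, and $|S|>q^3$. So each agent of $A\cap S$ has at most two friends in $V(H)\cap S$. Together with \eqref{eq:outside}, this gives $f_i(\outcome)\le3/q^2$ for all $i\in A$. Since $f_i(A)=1/q$, we can take $T=A$.

\medskip\noindent\emph{Case 3: $|S|>q^3$.}
Each agent $i\in B$ has at most two friends in $H$ and belongs to a coalition of size greater than $q^3$. Hence $f_i(\outcome)\le3/q^3$. Since $f_i(B)\ge1/(2q^2)$, we can take $T=B$.
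\end{proof}

It remains to build games in which stability forces (P1) and (P2).

\subsection{Weighted Graphs}

\begin{theorem}\label{thm:lbweighted}
For every integer $q\ge13$, there is a graph with non-negative weights, at most $2q^9$ agents and spread at most $q^{6q^5}$ that has no $\alpha$-core stable outcome for any $\alpha<q/12$.
\end{theorem}
\begin{proof}
For each $i\in V(H)$, add $M-1$ new agents and arrange them with $i$ on a circle, the \emph{ring} of $i$. For every $s\in[M-1]$, each agent of the ring assigns weight $h^{-s}$ to the agent $s$ positions after her in clockwise order. The graph has $\sigma M\le2q^9$ agents and spread at most $h^M=q^{6q^5}$.

Suppose that $\outcome$ is $\alpha$-core stable in the FHG for some $\alpha<q/6$. Property (P2) holds because all ring weights are at most $1/h\le1/M$. To prove (P1), let $i\in V(H)$ have no friend from $H$ in $\outcome(i)$. We show that $\outcome(i)$ contains her whole ring.

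Otherwise, let $S$ and $S'$ be two distinct coalitions meeting the ring. List the ring agents belonging to $S\cup S'$ in clockwise order. This cyclic list splits into maximal runs, which alternate between $S$ and $S'$. Let $T$ consist of the last agent of each run, so that $|T|\ge2$.

Take $j\in T$, and let $s$ be the clockwise distance from $j$ to the next member of $T$. That member ends a run of the other coalition, so every ring agent in $\outcome(j)\setminus\{j\}$ is at clockwise distance greater than $s$ from $j$. Moreover, $j$ has no friend in $\outcome(j)$ outside the ring; for $j=i$, this is our assumption. Therefore
$$f_j(\outcome)\le h^{-s-1}\qquad\text{and}\qquad f_j(T)\ge h^{-s}/M=q\,h^{-s-1}.$$
So $T$ is $\alpha$-blocking, which is impossible. Hence (P1) holds, and Lemma~\ref{lem:H} contradicts the stability of $\outcome$.
\end{proof}

\subsection{Unweighted Graphs}

Without weights, we will enforce (P1) and (P2) in one of many copies of $H$, by a counting argument. The copies are linked by the following standard random graph \cite{E59,BFJKM04}.

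\begin{lemma}\label{lem:random}
For all integers $g,t\ge2$, there is a directed graph $\Gamma$ on a non-empty set $I$ of at most $8t(64t^2)^g$ nodes such that:
\begin{itemize}
\item[(i)] $\Gamma$ has no cycle of length at most $g$, even if directions are ignored;
\item[(ii)] every acyclic set of $\Gamma$ has at most $|I|/t$ nodes.
\end{itemize}
\end{lemma}
\begin{proof}
Let $d=32t^2$, $m=8t(2d)^g$ and $s=m/(4t)$. On $m$ nodes, include each arc independently with probability $d/m$. The probability that there are disjoint sets $X,Y$ of size $s$ with no arc from $X$ to $Y$ is at most $3^me^{-ds^2/m}=3^me^{-2m}<1/2$. Ignoring directions, the expected number of cycles of length at most $g$ is at most $\sum_{r=2}^g(2d)^r\le m/8$. So there are more than $m/2$ of them with probability at most $1/4$.

Choose a graph for which neither event occurs, and delete one node from each short cycle. At least $m/2$ nodes remain. If an acyclic set had $2s$ nodes, there would be no arc from the last $s$ to the first $s$ nodes in a topological order. Thus acyclic sets have fewer than $2s\le|I|/t$ nodes.
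\end{proof}

The lemma already shows that the coalitions in Theorem~\ref{thm:unweighted} cannot be made much smaller.

\begin{proposition}\label{prop:size}
For every integer $K\ge2$, there is an unweighted graph with $K^{O(K)}$ agents in which no outcome with coalitions of size at most $K$ is $\alpha$-core stable for any $\alpha$.
\end{proposition}
\begin{proof}
Take $\Gamma$ with $g=K$ and $t=2K$. Every coalition of size at most $K$ is acyclic, and so contains an agent of utility $0$. There are thus at least $|I|/K$ such agents. They contain a directed cycle, which is $\alpha$-blocking for every $\alpha$.
\end{proof}

We now remove the restriction on the sizes of the coalitions.

\begin{theorem}\label{thm:lbunweighted}
For every integer $q\ge13$, there is an unweighted directed graph with $2^{O(q^6\log q)}$ agents that has no $\alpha$-core stable outcome for any $\alpha<q/12$. Consequently, $\alpha^*(n,1)=\Omega\bigl((\log n/\log\log n)^{1/6}\bigr)$.
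\end{theorem}
\begin{proof}
Let $P=32h\sigma$. To each node of $H$ attach $P$ directed cycles, each consisting of that node and $M$ new nodes. The $M$ new nodes of such a cycle form a \emph{petal}. Call the resulting graph $H'$; it has $\sigma PM$ petal nodes.

Let $\Gamma$ be the graph of Lemma~\ref{lem:random} for $g=8h$ and $t=4\sigma P^2M^2$. The graph $G$ has node set $V(H')\times I$ and the following arcs:
\begin{itemize}
\item from $(v,a)$ to $(v',a)$, for each arc $(v,v')$ of $H'$ and each $a\in I$;
\item from $(v,a)$ to $(v,b)$, for each petal node $v$ and each arc $(a,b)$ of $\Gamma$.
\end{itemize}
Since $t=q^{O(1)}$, there are $2^{O(q^6\log q)}$ agents. The agents with second coordinate $a$ form \emph{copy} $a$. We call $(v,a)$ a \emph{base agent} if $v\in V(H)$, and a \emph{petal agent} otherwise. The base agents of each copy induce $H$.

Suppose that $\outcome$ is $\alpha$-core stable in the FHG for some $\alpha<q/6$. We will find a copy whose base agents satisfy (P1) and (P2), contradicting Lemma~\ref{lem:H}. Call a petal agent \emph{idle} if her utility is $0$, and \emph{content} if her utility is at least $1/h$. Call an agent \emph{special} if she is idle or is a base agent.

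Every non-special agent has a friend in her coalition; fix one as her \emph{pointer}. The \emph{walk} of an agent starts with her and follows pointers, stopping as soon as it is at a special agent. It stays within one coalition. An arc between two petal agents either advances the first coordinate along a petal or preserves it. A directed cycle of petal agents therefore has constant first coordinate, comes from a cycle of $\Gamma$, and has length greater than $8h$. In particular, no agent is repeated among the first $8h$ agents of a walk.

\medskip\noindent\emph{Step 1: few agents are special.}
For each petal node $v$, the set of all $a$ such that $(v,a)$ is idle is acyclic in $\Gamma$, because a directed cycle of idle agents would be $\alpha$-blocking. So the number of idle agents is at most
\begin{equation}\label{eq:idle}
\sigma PM\cdot\frac{|I|}{t}=\frac{|I|}{4PM},
\end{equation}
and there are at most $2\sigma|I|$ special agents.

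\medskip\noindent\emph{Step 2: few agents are content.}
We claim that a coalition $S$ containing a content agent $(v,a)$ contains at least $|S|/(4h)$ special agents. If $|S|\le2h$, the walk of $(v,a)$ must stop, and the claim follows.

Let $|S|>2h$. Agent $(v,a)$ has at least $|S|/h$ friends in $S$, and at most one of them is in copy $a$. So at least $|S|/(2h)$ of them have the form $(v,b)$, where $(a,b)$ is an arc of $\Gamma$. Consider their walks, each truncated to at most $4h$ agents.

These walks are pairwise disjoint. Indeed, if two of them met, their second coordinates would give two directed walks in $\Gamma$ from $a$ to a common node, with different first arcs and at most $4h$ arcs each. Both would be paths, as $\Gamma$ has no short directed cycle. Ignoring directions, their union would contain a cycle of length at most $8h$, which is impossible.

At most $|S|/(4h)$ of these disjoint walks can contain $4h$ agents. The others, at least $|S|/(4h)$ in number, stop at distinct special agents. This proves the claim. Summing over coalitions, the number of content agents is at most
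\begin{equation}\label{eq:content}
4h\cdot2\sigma|I|=\frac{P|I|}{4}.
\end{equation}

\medskip\noindent\emph{Step 3: choosing a copy.}
By \eqref{eq:content}, at most $|I|/4$ copies contain $P$ or more content agents. By \eqref{eq:idle}, the coalitions of size at most $PM$ that contain an idle agent have at most $|I|/4$ members in total. We can therefore choose a copy that has fewer than $P$ content agents and meets none of these coalitions.

Let $i$ be a base agent of this copy. One of her $P$ petals contains no content agent. Together with $i$, it forms a coalition in which everyone has utility at least $1/(M+1)\ge q/(2h)$. If $f_i(\outcome)$ were $0$, this coalition would be $\alpha$-blocking. Hence $i$ has a friend in $\outcome(i)$.

Let $k\le P$ be the number of petal agents among the friends of $i$ in $\outcome(i)$. We claim that
\begin{equation}\label{eq:kM}
|\outcome(i)|\ge kM.
\end{equation}
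This is clear if $|\outcome(i)|>PM$. Otherwise $\outcome(i)$ contains no idle agent, by the choice of the copy. The $k$ friends are the first agents of $k$ different petals. Along the walk of one of them, the first coordinate stays in the corresponding petal of $H'$ until the walk reaches a base agent. If it does reach one, the first coordinate has passed through all $M$ nodes of the petal. If it does not, the walk never stops and visits at least $8h\ge M$ distinct agents. In either case we obtain $M$ members of $\outcome(i)$ with first coordinate in that petal. Since different petals are disjoint, \eqref{eq:kM} follows.

Inequality \eqref{eq:kM} is exactly (P2). It also shows that $k=0$ whenever $|\outcome(i)|<M$. In that case the friend of $i$ in $\outcome(i)$ is a base agent of the same copy, which is (P1).
\end{proof}

Combining the two sections gives the announced characterization.

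\begin{corollary}\label{cor:main}
Let $n\ge4$, $\Delta\ge1$ and $\mu=\min\{n,\log(n\Delta)\}$. For both MFHGs and FHGs with non-negative weights,
$$\Omega(\mu^{1/9})\ \le\ \alpha^*(n,\Delta)\ \le\ O(\mu^4\log\mu).$$
\end{corollary}
\begin{proof}
For the upper bound, use the grand coalition if $\mu=n$, and Theorem~\ref{thm:weighted} otherwise. For the lower bound, we may assume that $\mu$ is large. If $\log n\ge\mu/2$, it follows from Theorem~\ref{thm:lbunweighted}. Otherwise $\log\Delta\ge\mu/2$. Then $q=\lfloor(\mu/2)^{1/9}\rfloor$ satisfies $2q^9\le n$ and $6q^5\log q\le q^9\le\log\Delta$, and Theorem~\ref{thm:lbweighted} applies.
\end{proof}

\section{Conclusions}

The proofs of Theorems~\ref{thm:unweighted} and~\ref{thm:weighted} use the utilities only through \eqref{eq:sandwich}. They therefore apply whenever an agent values a coalition $C$ between $1/|C|$ times her largest weight in $C$ and that largest weight. This includes all power means with exponent at least $1$. Different agents may use different rules, and the algorithms need not know which.

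Several questions remain open. The exponents in our bounds do not match, and for unweighted graphs the best factor lies between $\Omega((\log n/\log\log n)^{1/6})$ and $O(\log n)$. For unrestricted non-negative weights, we do not know whether a factor $O(n^{1-\epsilon})$ is always attainable for some fixed $\epsilon>0$. We also do not know whether a polylogarithmic stability factor is always compatible with a constant fraction of the optimal welfare when the spread is polynomial. Finally, our outcomes are computed centrally, and it would be interesting to know whether the agents can reach comparable ones through their own deviations.

\end{document}
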